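# A Sample Reuse Algorithm for Nearly Critical Points of Stochastic Lipschitz Difference-of-convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to find a nearly critical point of a stochastic nonsmooth difference-of-convex (DC) program in $\mathbb R^p$ whose sample functions are uniformly $L$-Lipschitz. We give a polynomial-time algorithm that reaches residual $\epsilon$ with $\tilde O(L^2/\epsilon^2+pL/\epsilon)$ samples. The initial objective gap and the proximity radius enter only through logarithms. In comparison, uniform convergence gives order $pL^2/\epsilon^2$, and single-pass methods give order $\epsilon^{-4}$. Our bound is optimal up to logarithmic factors when $p\le L/\epsilon$. The same upper bound holds for Goldstein stationarity of arbitrary uniformly Lipschitz losses.

The main ingredient is a general theorem on sample reuse. If a procedure keeps $B$ bits between rounds and adaptively asks for $T$ expectations of $[-1,1]$-valued functions, then all of them can be estimated within $\epsilon$ from $(\epsilon^{-2}+B/\epsilon)\,\mathrm{polylog}(T/\epsilon)$ samples. For schemes that see only the samples and the queries, the term $B/\epsilon$ is necessary up to a logarithm once $T\ge B^2$.

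## 1. Introduction

This paper concerns the stochastic DC program

$$
\underset{x\in C}{\text{minimize}}\;\; f(x)\triangleq \underbrace{\mathbb E[G(x,\xi)]}_{\triangleq g(x)}-\underbrace{\mathbb E[H(x,\zeta)]}_{\triangleq h(x)}, \tag{1}
$$

where $C\subseteq\mathbb R^p$ is closed and convex. The functions $G(\cdot,\xi)$ and $H(\cdot,\zeta)$ are convex and uniformly Lipschitz, and neither needs to be smooth. The distribution of $(\xi,\zeta)$ is known only through samples. We seek a *nearly critical point*: a point within distance $r$ of two points at which the convex and concave parts have subgradients that agree up to $\epsilon$.

An iterative method needs subgradients at points that depend on its earlier estimates, and there are two standard ways to supply them. The first is to draw new data at every iteration. This is the design of the online DC algorithms of Le Thi et al. (2024) and Ye, Cui and Wang (2025). It makes pointwise error bounds applicable, but the sample cost is paid again at each step. The second is to fix one sample average approximation (SAA) and control its error at all points at once. This pays only once, but it multiplies the cost by the dimension.

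Both charges are for worst cases that an optimization method may never meet. Such a method visits polynomially many points and remembers only a few vectors. This raises the question of whether one data set can serve the entire run at about the price of a single mean estimate.

We show that it can, up to a lower-order term. Our estimator splits the data into logarithmically many batches, arranged in a chain. When two neighboring batches disagree about the current subgradient, their sample weights are moved toward agreement. These corrections become geometrically rarer along the chain, so the last batch is never touched and remains valid throughout the run.

Our contributions are as follows.

- We prove that $T$ adaptively chosen expectations of $[-1,1]$-valued functions can be estimated within $\epsilon$ from $\tilde O(\epsilon^{-2}+B/\epsilon)$ samples, if the procedure choosing them keeps $B$ bits between rounds (Theorem 3.4). Consequently, a first-order method that stores $\tilde O(p)$ bits can be supplied with subgradients of a uniformly $L$-Lipschitz loss with error $\tilde O(L(1/\sqrt n+p/n))$ along its whole trajectory, using $n$ samples in total (Theorem 3.5).

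- For uniformly $L$-Lipschitz sample functions and a bounded initial gap, we find a nearly critical point of (1) in polynomial time with $\tilde O(L^2/\epsilon^2+pL/\epsilon)$ samples (Corollary 4.4). The result follows from the same bound for Goldstein stationarity, which needs no DC structure (Theorem 4.3). No measurable subgradient selector has to be implemented. The distribution may vary over time, provided its average Wasserstein distance to the target is small (Corollary 6.1).

- We show that the first term is necessary for problem (1), so the bound is optimal up to logarithms when $p\le L/\epsilon$ (Proposition 5.1). The term $B/\epsilon$ is necessary, up to a logarithm, for any black-box scheme answering $B^2$ adaptive queries (Theorem 5.2). We do not prove that $pL/\epsilon$ is necessary for problem (1) itself.

The table compares sample bounds when the Lipschitz constant and the initial gap are of order one and $r=\epsilon$. Logarithms are omitted.

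| Approach | Samples | At $p=1/\epsilon$ |
|---|---|---|
| Single pass (Davis and Drusvyatskiy, 2019; Hu et al., 2024) | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| Uniform convergence (Davis and Drusvyatskiy, 2022; Kornowski et al., 2025) | $p\,\epsilon^{-2}$ | $\epsilon^{-3}$ |
| This paper | $\epsilon^{-2}+p\,\epsilon^{-1}$ | $\epsilon^{-2}$ |
| Lower bound | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

The new bound improves polynomially on both earlier ones when $p=\epsilon^{-a}$ with $0<a<3$.

### 1.1. Related Literature

**Convergence rates of SAAs.** Ye, Cui and Wang (2025) bound the Hausdorff error of a sampled subdifferential at a fixed point by roughly $\sqrt{p/n}$. This law has no uniform version for general convex losses (Tian and Royset, 2025), although it has one for certain composite losses (Ruan, 2024). Uniform rates of order $\sqrt{p/n}$ hold for Moreau envelope gradients of weakly convex losses (Davis and Drusvyatskiy, 2022), and Goldstein stationarity transfers from the sample to the population at this rate (Kornowski et al., 2025). The factor $\sqrt p$ in uniform convergence is unavoidable even for convex function values (Feldman, 2016). For *convex* problems, Carmon et al. (2024) show that empirical minimizers nevertheless have excess risk $\epsilon$ after $\tilde O(\epsilon^{-2}+p/\epsilon)$ samples. Our bound has the same form, but it concerns stationarity in nonconvex problems and uses a different estimator.

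**Stochastic DC and nonsmooth optimization.** Ye, Cui and Wang (2025) prove almost sure subsequential convergence of an online proximal DC algorithm with growing batches, and they leave non-asymptotic guarantees open. Single-pass methods reach near stationarity with $O(\epsilon^{-4})$ samples for weakly convex functions (Davis and Drusvyatskiy, 2019) and their differences (Hu et al., 2024). For Goldstein stationarity with radius $\delta$, the bound is $O(\delta^{-1}\epsilon^{-3})$ (Cutkosky et al., 2023). The lower bounds of Arjevani et al. (2023) count oracle calls in high dimension, whereas we count distinct samples. In the convex case, $\tilde O(\epsilon^{-2})$ samples suffice for a small gradient of a smooth objective (Foster et al., 2019). Areces et al. (2026) obtain the rate $\sqrt{p/n}$ for the exact residual of a nonsmooth convex objective, which is a stronger criterion than ours.

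**Adaptive data analysis.** The validity of reused samples was studied by Dwork et al. (2015a). For unrestricted analysts, $\tilde O(\sqrt T/\epsilon^2)$ samples suffice (Bassily et al., 2016), and order $\sqrt T$ samples are necessary at constant accuracy (Hardt and Ullman, 2014; Steinke and Ullman, 2015). Zrnic and Hardt (2019) study analysts restricted by stability conditions on their dynamics. We assume only a bound on memory.

We borrow several ideas from this literature. Correcting a predictor only when it is wrong comes from private multiplicative weights (Hardt and Rothblum, 2010). Controlling overfitting by description length comes from Dwork et al. (2015b) and Blum and Hardt (2015). The reduction from vector to scalar queries follows Feldman et al. (2017), and our quadratic potential is that of the perceptron. To our knowledge, the chain of batches, its nested resets, and the resulting bound are new.

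## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B(x,\delta)$ for a closed ball. The normal cone of $C$ at $x$ is $N_C(x)$, and $\Pi_C$ is the projection onto $C$. For a measure $P$ and a function $q$, we write $Pq=\int q\,dP$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides logarithmic factors that the theorems make explicit.

For a Lipschitz function $f$ with Clarke subdifferential $\partial f$, the Goldstein subdifferential is the compact convex set
$$\partial_\delta f(x)\triangleq\operatorname{conv}\bigcup_{z\in\mathbb B(x,\delta)}\partial f(z).$$
A point $x\in C$ is *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(x)+N_C(x))\le\epsilon$. It is *$(r,\epsilon)$-nearly critical* for (1) if there are $x'\in C\cap\mathbb B(x,r)$ and $x''\in\mathbb B(x,r)$ such that
$$\operatorname{dist}\big(0,\ \partial g(x')+N_C(x')-\partial h(x'')\big)\le\epsilon .$$

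Let $Z$ be uniform in the unit ball, let $U$ be uniform on the unit sphere, and put $f_\delta(x)\triangleq\mathbb E f(x+\delta Z)$. If $f$ is $L$-Lipschitz, then $|f_\delta-f|\le L\delta$ and

$$
\nabla f_\delta(x)=\mathbb E\,\nabla f(x+\delta Z)=\frac p\delta\,\mathbb E[f(x+\delta U)U]; \tag{2}
$$

see Flaxman et al. (2005) and Lin et al. (2022). The first formula gives $\nabla f_\delta(x)\in\partial_\delta f(x)$. The second shows that $\nabla f_\delta$ is $(pL/\delta)$-Lipschitz.

**Assumption 2.1.** (Assumptions for Data) The data are $n=\Lambda m$ independent points of a measurable space $\Omega$, divided into batches $D_1,\dots,D_\Lambda$ of size $m$. In each batch, the laws of the $m$ points average to the same distribution $P$.

Independent samples from $P$ are the main example. We denote the empirical measure of $D_\ell$ by $\widehat P_\ell$.

**Definition 2.2.** A *$(T,B)$-procedure* consists of a set $\mathcal S$ of at most $2^B$ states, an initial state $s_1$, measurable functions $q_{t,s}:\Omega\to[-1,1]$, and transition maps $\Phi_t$. In round $t=1,\dots,T$, it asks the query $q_t\triangleq q_{t,s_t}$, receives an answer $a_t$, and moves to the state $s_{t+1}=\Phi_t(s_t,a_t)$. A *vector $(T,B)$-procedure* is defined in the same way, with queries $V_{t,s}:\Omega\to\mathbb B(0,L)\subset\mathbb R^p$ and answers in $\mathbb R^p$.

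A procedure sees the data only through the answers. Its transitions may be arbitrary, and they may depend on $P$. Randomized procedures are covered by conditioning on their random seed, which does not count toward $B$.

## 3. The Convergence Rate for the SAA Error along Adaptive Trajectories

In this section, we construct the estimator and bound its error. All proofs are in Appendix A.

Fix a confidence parameter $\beta\in(0,1)$ and an integer $M\ge1$. Set

$$
\theta\triangleq\frac1M,\qquad \Lambda\triangleq\lceil\log_2(TM^2)\rceil+4,\qquad \lambda\triangleq\ln\frac{24\Lambda T}{\beta},\qquad J\triangleq5MT2^B,
$$

and choose the batch size so that

$$
m\ \ge\ \max\{96M^2\lambda,\ 192M\ln J\}. \tag{3}
$$

*Level* $\ell\ge1$ holds the batch $D_\ell$, a function $w_\ell$, and a counter $k_\ell$. It gives a sample $\omega$ the weight $1+w_\ell(\omega)$, so only the values of $w_\ell$ on $D_\ell$ need to be stored. Level $0$ is a single number $e_0$, which becomes the answer. *Link* $\ell$ joins levels $\ell$ and $\ell+1$.

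---

**Algorithm 1** Chained reweighting

Initialize $w_\ell=0$ and $k_\ell=0$ for $\ell=1,\dots,\Lambda$. On receiving a query $q$:

1. Set $e_0=0$. For $\ell\ge1$, let $e_\ell$ always denote the current value of $\widehat P_\ell[(1+w_\ell)q]$.
2. **While** $|e_{\ell+1}-e_\ell|>\theta$ for some $\ell\in\{0,\dots,\Lambda-1\}$, take the smallest such $\ell$, put $\sigma=\operatorname{sign}(e_{\ell+1}-e_\ell)$, and *adjust link* $\ell$:
   - (a) If $\ell=0$, add $\sigma\theta$ to $e_0$. Otherwise, add $\sigma\theta q$ to $w_\ell$ and increase $k_\ell$ by one.
   - (b) Add $-\sigma\theta q/2$ to $w_{\ell+1}$ and increase $k_{\ell+1}$ by one.
   - (c) If some counter equals $M$, let $j$ be the largest level where this happens. *Reset* $w_i=0$ and $k_i=0$ for all $1\le i\le j$.
3. Answer $e_0$.

If the total number of adjustments over all rounds exceeds $4TM^2$, answer $0$ from then on.

---

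The resets ensure $|w_\ell|\le M\theta=1$. Hence $|e_\ell|\le2$ for $\ell\geq1$, and $e_0$ stays in the grid $\theta\mathbb Z\cap[-2,2]$. An *epoch* of level $\ell$ is a maximal stretch of the run during which that level is not reset.

We first record an exponential inequality of a standard type; see Fan et al. (2015).

**Lemma 3.1.** *Under Assumption 2.1, for every fixed measurable $w:\Omega\to[-1,1]$ and every $x>0$,*
$$\Pr\Big\{(P-\widehat P_\ell)w-\tfrac12\widehat P_\ell w^2>\tfrac{2x}m\Big\}\le \exp(-x).$$

The function $w_\ell$ is not fixed, because it is built from adaptive queries. However, it has a short description once the lower batches are known. This gives the following bound.

**Lemma 3.2.** *Run Algorithm 1 with a $(T,B)$-procedure under Assumption 2.1. With probability at least $1-2\beta/3$, at all times and all levels $\ell\ge1$,*

$$
(P-\widehat P_\ell)w_\ell-\tfrac12\widehat P_\ell w_\ell^2\ \le\ \frac2m\big(k_\ell\lambda+\chi_\ell\ln J\big), \tag{4}
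$$

*where $\chi_\ell=0$ during the first epoch of level $\ell$ and $\chi_\ell=1$ afterwards. The bound includes the instant just before a reset.*

The next lemma is the key step. It shows that high links are adjusted rarely.

**Lemma 3.3.** *Assume (3) and the event of Lemma 3.2. Let $A_\ell$ be the number of adjustments of link $\ell$ made so far. Then, at all times,*
$$\sum_{\ell=0}^{\Lambda-1}2^\ell A_\ell\le4TM^2 .$$

**Remark 1.** An adjustment makes progress of order $\theta^2$ and adds $\lambda$ to a description length, at a statistical price of order $\lambda/m$. This leads to the first term in (3). The memory $B$ is paid for only when an epoch begins. That cost is shared among $M=1/\theta$ adjustments, so it suffices that $B/m\lesssim M\theta^2=\theta$. This is why the memory is multiplied by $1/\epsilon$ rather than $1/\epsilon^2$.

Since $2^{\Lambda-1}>4TM^2$, the top link is never adjusted. The top batch is then a valid holdout set for every query.

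**Theorem 3.4.** *Under Assumption 2.1 and (3), for every $(T,B)$-procedure, Algorithm 1 satisfies*
$$\max_{t\le T}|a_t-Pq_t|\le(\Lambda+1)/M$$
*with probability at least $1-\beta$. In particular, any accuracy $\epsilon\in(0,1]$ is attained with*

$$
n=O\Big(\frac{\Gamma^4}{\epsilon^2}+\frac{\Gamma^2B}{\epsilon}\Big),\qquad \Gamma=\ln\frac{3T}{\epsilon\beta}.
$$

*The algorithm evaluates each query once on each sample and uses $O(nTM^2)$ further operations.*

**Remark 2.** A union bound over all states would give $\tilde O(B/\epsilon^2)$ samples. An analyst who remembers every answer has $B=T\log_2(4M+1)$, so Theorem 3.4 also answers $T$ *arbitrary* adaptive queries with $\tilde O(\epsilon^{-2}+T/\epsilon)$ samples. Up to logarithms, adaptivity is therefore free for $T\le1/\epsilon$.

We now pass to vector queries, such as subgradients.

**Theorem 3.5.** *Let $\epsilon\in(0,L]$ and $\Gamma=\ln\big(3pTL/(\epsilon\beta)\big)$. Under Assumption 2.1, there is a randomized scheme that uses*

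$$
n=O\Big(\Gamma^5\frac{L^2}{\epsilon^2}+\Gamma^{5/2}(B+p\Gamma)\frac L\epsilon\Big)
$$

*samples and has the following property. For every vector $(T,B)$-procedure, with probability at least $1-\beta$, its answers satisfy $\|y_t-PV_{t,s_t}\|\le\epsilon$ for all $t\le T$. It evaluates each query once on each sample, and its remaining work is polynomial in $n$, $p$ and $T$.*

**Remark 3.** Theorem 3.5 applies to any method that stores $O(p)$ finite-precision numbers and accesses the data through means of a fixed measurable subgradient selection. One example is a proximal DC algorithm whose subproblems are solved by subgradient steps. The running time of the method enters the sample size only through $\Gamma$.

## 4. The Algorithm and Convergence

The algorithm does not need the DC structure, so we consider a general objective $f(x)=\mathbb E_{\xi\sim P}F(x,\xi)$. Problem (1) is the case $F=G-H$, where one sample is a pair $(\xi,\zeta)$. The proofs for this section are in Appendix B.

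**Assumption 4.1.** (Assumptions for Functions)

1. The set $C\subseteq\mathbb R^p$ is closed and convex.
2. The function $F(\cdot,\xi)$ is $L$-Lipschitz on $\mathbb R^p$ for every $\xi$, and $F(x,\cdot)$ is measurable and integrable for every $x$.
3. A point $x_1\in C$ and a number $\Delta$ with $f(x_1)-\inf_Cf\le\Delta$ are given.

### 4.1. The Algorithmic Framework

Fix $\delta>0$ and $\epsilon\in(0,L]$, and set

$$
\mu\triangleq\frac{pL}\delta,\qquad T\triangleq\Big\lceil\frac{25\mu(\Delta+2L\delta)}{\epsilon^2}\Big\rceil,\qquad \mathcal G\triangleq x_1+\frac{\epsilon}{10\mu\sqrt p}\,\mathbb Z^p .
$$

Attach to each sample $\xi$ an independent vector $Z$, uniform in the unit ball and drawn once. The query at $x$ is

$$
V_x(\xi,Z)\triangleq\nabla_xF(x+\delta Z,\xi),
$$

with the value $0$ where the gradient does not exist. Its norm is at most $L$. By Rademacher's theorem, Fubini's theorem and dominated convergence, its mean is $\nabla f_\delta(x)$.

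---

**Algorithm 2** Proximal linearized method with sample reuse

Start the scheme of Theorem 3.5 with accuracy $\epsilon/20$ and $B=p\log_2(40LT\sqrt p/\epsilon+1)$. For $t=1,\dots,T$:

1. Ask the query $V_{x_t}$, and project the answer onto $\mathbb B(0,L)$ to obtain $y_t$.
2. Let $z_{t+1}$ be a point of $\mathcal G$ nearest to $x_t-y_t/\mu$, and set $x_{t+1}=\Pi_C(z_{t+1})$.
3. If $\mu\|x_{t+1}-x_t\|\le2\epsilon/5$, return $x_{t+1}$.

If the test never succeeds, return $x_1$.

---

**Remark 4.** Only countably many iterates are possible. In problem (1), the sampled functions $G$ and $H$ are therefore almost surely differentiable at all the perturbed points. An implementation may return any subgradients.

### 4.2. Convergence Analysis

We start with a deterministic property of one step.

**Lemma 4.2.** *Under Assumption 4.1, suppose that $\|y_t-\nabla f_\delta(x_t)\|\le\epsilon/20$. If the test in Step 3 fails, then*
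$$f_\delta(x_{t+1})<f_\delta(x_t)-\frac{\epsilon^2}{25\mu}.$$
*If it succeeds, then*

$$
\operatorname{dist}\big(0,\nabla f_\delta(x_{t+1})+N_C(x_{t+1})\big)\le\epsilon . \tag{5}
$$

The state of Algorithm 2 is a single grid point, so Theorem 3.5 gives our main result.

**Theorem 4.3.** *Under Assumptions 2.1 and 4.1, let $\delta>0$, $\epsilon\in(0,L]$ and $\beta\in(0,1)$. Algorithm 2 uses*

$$
n=O\Big(\Gamma^5\frac{L^2}{\epsilon^2}+\Gamma^{7/2}\frac{pL}{\epsilon}\Big),\qquad \Gamma=\ln\Big(\frac{3pL}{\epsilon\beta}\Big(1+\frac{\Delta}{L\delta}\Big)\Big), \tag{6}
$$

*samples. With probability at least $1-\beta$, its output satisfies (5) and is $(\delta,\epsilon)$-stationary for $f$. It performs at most $T$ projections onto $C$, at most $nT$ sample gradient evaluations, and a number of other operations polynomial in $n$, $p$ and $T$.*

**Corollary 4.4.** *In problem (1), let $G(\cdot,\xi)$ and $H(\cdot,\zeta)$ be convex on $\mathbb R^p$ and uniformly Lipschitz with constants $L_g$ and $L_h$. Let Assumptions 2.1 and 4.1 hold with $L=L_g+L_h$. For any $r>0$ and $\epsilon\in(0,L]$, run Algorithm 2 with accuracy $\epsilon/2$ and $\delta=r\epsilon/(4L)$. With probability at least $1-\beta$, the output is $(r,\epsilon)$-nearly critical. The sample size is that of (6), with*
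$$\Gamma=\ln\Big(\frac{3pL}{\epsilon\beta}\Big(1+\frac{\Delta}{r\epsilon}\Big)\Big).$$

**Remark 5.** In terms of $n$, the residual is $\tilde O(L(1/\sqrt n+p/n))$. If $f$ has a $\kappa$-Lipschitz gradient, then $\delta=\epsilon/\kappa$ in Theorem 4.3 gives $\operatorname{dist}(0,\nabla f(x)+N_C(x))\le2\epsilon$ at the output. The sample functions may still be nonsmooth. For nonsmooth $f$, we make no claim about the residual with $r=0$.

## 5. Lower Bounds

In this section, the samples are independent and identically distributed. The proofs are in Appendix C. The first term of (6) is necessary by the usual two-point argument.

**Proposition 5.1.** *Let $p\geq1$, $r>0$, $0<\epsilon\le L/4$ and $\Delta\ge4r\epsilon$. Suppose that an estimator returns an $(r,\epsilon)$-nearly critical point with probability at least $3/4$ on every instance covered by Corollary 4.4. Then it uses $n\ge L^2/(24\epsilon^2)$ samples.*

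For $p\le L/\epsilon$, the sample complexity of near criticality is thus $L^2/\epsilon^2$ up to logarithmic factors. In this range, solving a nonsmooth nonconvex problem costs about as many samples as estimating one mean.

We next consider the second term of Theorem 3.4. A *black-box scheme* receives $n$ samples and then answers queries one at a time. It sees each query as a function on $\Omega$, but it knows neither $P$ nor the procedure. Algorithm 1 is such a scheme.

**Theorem 5.2.** *Let $K\ge100$ be an integer, $0<\epsilon\le1/100$, $T=2K^2$ and $B=K\log_2(8K^2+1)$. There is a finite space $\Omega$ with the following property. If a black-box scheme answers all queries within $\epsilon$ with probability at least $9/10$, for every $P$ on $\Omega$ and every $(T,B)$-procedure, then*
$$n>\frac{K}{10^4\epsilon}=\Omega\Big(\frac{B}{\epsilon\log B}\Big).$$

The proof is the interactive fingerprinting attack of Hardt and Ullman (2014) and Steinke and Ullman (2015), in a form whose memory is easy to count. It limits general reuse schemes, and it leaves open whether a method tailored to (1) can avoid the term $pL/\epsilon$.

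## 6. An Application: Time-varying Distributions

Suppose that the data distribution changes over time, as in Ye, Cui and Wang (2025). At each time $i=1,\dots,m$, draw $\Lambda$ independent samples from the current distribution $P_i$ and put one in each batch. Assumption 2.1 then holds with $P=\frac1m\sum_iP_i$.

Let $P_*$ be the target distribution and let $f_*(x)\triangleq\mathbb E_{P_*}F(x,\xi)$. We write $W_1$ for the Wasserstein-1 distance on a metric sample space.

**Corollary 6.1.** *Suppose that Assumption 4.1 holds for $f_*$, that $F(x,\cdot)$ is $L_\xi$-Lipschitz for every $x$, and that*
$$\frac1m\sum_{i=1}^mW_1(P_i,P_*)\le\frac{\epsilon\delta}{pL_\xi}.$$
*Run Algorithm 2 with $\Delta+2\epsilon\delta$ in place of $\Delta$. With probability at least $1-\beta$, its output is $(\delta,2\epsilon)$-stationary for $f_*$.*

The drift condition involves only an average distance. It holds for all large $m$ whenever $W_1(P_i,P_*)\to0$, with no summability requirement. Unlike the online method of Ye, Cui and Wang, Algorithm 2 stores its samples.

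## 7. Conclusion

For uniformly Lipschitz sample functions, $\tilde O(L^2/\epsilon^2+pL/\epsilon)$ samples suffice to find a nearly critical point of a stochastic DC program in polynomial time. This is optimal up to logarithms when $p\le L/\epsilon$. The underlying reuse theorem depends only on the memory and the length of the optimization procedure.

Two questions remain open here. One is the exact sample complexity of (1) when $p>L/\epsilon$. The other is whether the same rate holds at radius $r=0$. We have not optimized the constants or the logarithmic factors.

## A. Convergence Rate for the SAA Error along Adaptive Trajectories

### A.1. Proof of Lemma 3.1

Put $u=w/2$. For $|u|\le1/2$, we have $\exp(-u-u^2)\le1-u$. If $P_1,\dots,P_m$ are the laws of the points in $D_\ell$, independence gives

$$
\mathbb E\exp\big(-m\widehat P_\ell(u+u^2)\big)\le\prod_{i=1}^m(1-P_iu)\le\exp(-mPu).
$$

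By Markov's inequality, $m[(P-\widehat P_\ell)u-\widehat P_\ell u^2]>x$ has probability at most $\exp(-x)$. Substituting $u=w/2$ proves the claim. $\square$

### A.2. Proof of Lemma 3.2

Fix $\ell\ge1$. If $k_\ell=0$, then $w_\ell=0$ and (4) holds. Otherwise, we describe the current epoch of level $\ell$, up to its latest increment, by two items.

- The *start* is the triple $(t,s_t,e_0)$ at the beginning of the epoch. It equals $(1,s_1,0)$ for the first epoch. For later epochs, it has at most $T2^B(4M+1)\le J$ possible values.
- The *record* lists, in order, the round, the link and the sign $\sigma$ of each adjustment of link $\ell-1$ or link $\ell$ in the epoch. It has $k_\ell\le M$ entries, each with at most $4T$ possible values.

**Step 1: the description and $D_1,\dots,D_{\ell-1}$ determine $w_\ell$.** At the beginning of the epoch, all weights $w_i$ and counters $k_i$ with $1\le i\le\ell$ are zero, because a reset of a level also resets every lower level. The start therefore determines the state of the procedure and of levels $0,\dots,\ell$. We replay the epoch by repeating the following two operations.

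1. While one of the links $0,\dots,\ell-2$ violates the threshold $\theta$, adjust the smallest one as in Algorithm 1. Perform any reset triggered by a level below $\ell$. This uses only $D_1,\dots,D_{\ell-1}$.
2. If the next entry of the record belongs to the current round, apply its changes to levels $\ell-1$ and $\ell$, again performing any reset triggered below level $\ell$. Otherwise, end the round: give $e_0$ to the procedure, compute its next state and query, and set $e_0=0$.

The replay stops after the last entry. To see that it agrees with the actual run, note three facts.

- Algorithm 1 always takes the smallest violated link. It adjusts link $\ell-1$ or $\ell$, or ends a round, only when links $0,\dots,\ell-2$ satisfy the threshold.
- An adjustment of link $\ell-1$ or $\ell$ is determined by its record entry and the current query.
- An adjustment of a link above $\ell$ leaves levels $0,\dots,\ell$ unchanged, unless it triggers a reset that ends the epoch.

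Induction over the adjustments and rounds now shows that the replay reproduces $w_\ell$.

**Step 2: a union bound.** For every possible description $d$, let $w^d$ be the result of the replay. Set $w^d=0$ if the replay is inconsistent or does not finish. Then $w^d$ depends only on $D_1,\dots,D_{\ell-1}$. It is a sum of at most $M$ functions bounded by $\theta$, so $|w^d|\le1$.

Condition on these lower batches. If $d$ has $k$ entries, apply Lemma 3.1 to $w^d$. Use $x=k\lambda$ for a description of the first epoch and $x=k\lambda+\ln J$ for a description of a later one. The total failure probability at level $\ell$ is at most

$$
2\sum_{k\ge1}(4T)^k\exp(-k\lambda)=2\sum_{k\ge1}\Big(\frac{\beta}{6\Lambda}\Big)^k\le\frac{2\beta}{3\Lambda}.
$$

Summing over the $\Lambda$ levels completes the proof. $\square$

### A.3. Proof of Lemma 3.3

Fix a moment of the run. Put $\Psi\triangleq\sum_{\ell=0}^{\Lambda-1}2^\ell A_\ell$ and $A_\Lambda\triangleq0$.

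**Step 1: one epoch.** Consider an epoch of level $\ell\ge1$, possibly unfinished. Let its increments be $c_1q^1,\dots,c_kq^k$, with partial sums $w^j$, and put $w=w^k$. The estimate just before increment $j$ is $e^j=\widehat P_\ell[(1+w^{j-1})q^j]$. We have the pointwise identity
$$w^2=\sum_j\big(2c_jq^jw^{j-1}+c_j^2(q^j)^2\big).$$
Together with (4), it gives

$$
\begin{aligned}
\sum_jc_j(Pq^j-e^j)&=(P-\widehat P_\ell)w-\tfrac12\widehat P_\ell w^2+\tfrac12\sum_jc_j^2\,\widehat P_\ell (q^j)^2\\
&\le\frac2m\big(k\lambda+\chi_\ell\ln J\big)+\tfrac12\sum_jc_j^2 .
\end{aligned} \tag{7}
$$

**Step 2: level zero.** In a round with query $q$, let $c_j$ be the increments of $e_0$, let $e^j$ be its value before increment $j$, and put $a=\sum_jc_j$. Then

$$
\sum_jc_j(Pq-e^j)=a\,Pq-\tfrac12a^2+\tfrac12\sum_jc_j^2\le\tfrac12+\tfrac12\sum_jc_j^2 . \tag{8}
$$

**Step 3: the weighted sum.** Multiply (7) by $2^\ell$ and sum over all levels and epochs. Add (8) for every round begun so far. On the left, an adjustment of link $\ell$ contributes

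$$
2^\ell\sigma\theta(Pq-e_\ell)-2^{\ell+1}\frac{\sigma\theta}2(Pq-e_{\ell+1})=2^\ell\theta\,|e_{\ell+1}-e_\ell|\ge2^\ell\theta^2 .
$$

The unknown mean $Pq$ cancels, and the left side is at least $\theta^2\Psi$. The right side has four kinds of terms.

- *Squared increments.* An adjustment of link $\ell$ contributes $\frac12(2^\ell\theta^2+2^{\ell+1}\theta^2/4)=\frac342^\ell\theta^2$. The total is $\frac34\theta^2\Psi$.
- *Rounds.* The constants in (8) contribute at most $T/2$.
- *Record entries.* Level $\ell\ge1$ receives $A_{\ell-1}+A_\ell$ increments, and $\sum_{\ell\ge1}2^\ell(A_{\ell-1}+A_\ell)\le3\Psi$. The total is at most $6\lambda\Psi/m$.
- *Later epochs.* Level $j$ triggers at most $(A_{j-1}+A_j)/M$ resets. Each starts new epochs at levels $1,\dots,j$, whose weights sum to less than $2^{j+1}$. The weighted number of later epochs is therefore at most $6\Psi/M$, and they contribute at most $12\Psi\ln J/(mM)$.

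By (3), each of the last two totals is at most $\theta^2\Psi/16$. We obtain

$$
\theta^2\Psi\le\tfrac34\theta^2\Psi+\tfrac T2+\tfrac18\theta^2\Psi,
$$

which is $\Psi\le4T/\theta^2=4TM^2$. $\square$

### A.4. Proof of Theorem 3.4

Work on the event of Lemma 3.2. By Lemma 3.3, the total number of adjustments never exceeds $4TM^2$, so every round ends with all links satisfying the threshold. Moreover, $2^{\Lambda-1}\ge8TM^2$ forces $A_{\Lambda-1}=0$. Thus $w_\Lambda=0$ throughout, and

$$
|a_t-\widehat P_\Lambda q_t|\le\Lambda\theta\qquad\text{for all }t\le T. \tag{12}
$$

Consider the auxiliary run in which level $\Lambda$ and link $\Lambda-1$ are omitted. Its queries $\tilde q_1,\dots,\tilde q_T$ are independent of $D_\Lambda$. By Hoeffding's inequality and (3),

$$
\Pr\Big\{\max_t|\widehat P_\Lambda\tilde q_t-P\tilde q_t|>\theta\Big\}\le2T\exp(-m\theta^2/2)\le\beta/3 .
$$

On the event of Lemma 3.2, the two runs coincide because the top link is never adjusted. Combining this bound with (12) gives $|a_t-Pq_t|\le(\Lambda+1)\theta$ for all $t$, with probability at least $1-\beta$.

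To reach accuracy $\epsilon$, take the smallest $M$ with $(\Lambda+1)/M\le\epsilon$. Then $M=O(\Gamma/\epsilon)$, both $\Lambda$ and $\lambda$ are $O(\Gamma)$, and $\ln J=O(B+\Gamma)$. The bound on $n=\Lambda m$ follows from (3). Each round and each adjustment takes $O(n)$ operations. $\square$

### A.5. Proof of Theorem 3.5

Pad vectors with zeros to a dimension $p'\in[p,2p)$ that is a power of two. For each round $t$, multiply the columns of the $p'\times p'$ Hadamard matrix by new independent uniform signs. Call its rows $u_{t,1},\dots,u_{t,p'}$. For every vector $v$,

$$
v=\frac1{p'}\sum_j\langle u_{t,j},v\rangle u_{t,j},\qquad \|v\|^2=\frac1{p'}\sum_j\langle u_{t,j},v\rangle^2 .
$$

Set
$$R\triangleq L\sqrt{2\ln\big(32TL^2/(\epsilon^2\beta)\big)}=O(L\sqrt\Gamma),$$
and write $V_t=V_{t,s_t}$. Replace this vector query by the $p'$ scalar queries obtained by clipping $\langle u_{t,j},V_t\rangle/R$ to $[-1,1]$. Answer them with Algorithm 1 at accuracy $\epsilon/(4R)$ and failure probability $\beta/2$. Round each answer to the nearest multiple $\tilde a_{t,j}$ of $\epsilon/(2R)$ in $[-2,2]$. Return
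$$y_t=\frac R{p'}\sum_j\tilde a_{t,j}u_{t,j},$$
with the padded coordinates removed.

Conditionally on the signs, this is a scalar procedure with $p'T$ rounds. Its state consists of $s_t$ and at most $p'$ rounded answers, which take $B+O(p\Gamma)$ bits. Theorem 3.4 therefore applies with the stated sample size. With probability at least $1-\beta/2$, for every $t$,

$$
\|y_t-PV_t\|\le\frac\epsilon2+\Big(\frac1{p'}\sum_jb_{t,j}^2\Big)^{1/2},\qquad b_{t,j}\triangleq P\big(|\langle u_{t,j},V_t\rangle|-R\big)_+ .
$$

The function $V_t$ is determined by the data and the signs of earlier rounds, so it is independent of the signs of round $t$. For fixed $\|v\|\le L$, Hoeffding's inequality gives $\Pr\{|\langle u_{t,j},v\rangle|>s\}\le2\exp(-s^2/(2L^2))$. Jensen's inequality and Fubini's theorem then yield

$$
\mathbb E\,b_{t,j}^2\le\int_0^\infty4s\exp\Big(-\frac{(R+s)^2}{2L^2}\Big)ds\le4L^2\exp\Big(-\frac{R^2}{2L^2}\Big)=\frac{\epsilon^2\beta}{8T}.
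$$

By Markov's inequality, the second error term exceeds $\epsilon/2$ with probability at most $\beta/(2T)$. A union bound over $t$ finishes the proof. $\square$

## B. Convergence Analysis

### B.1. Proof of Lemma 4.2

Put $d=x_{t+1}-x_t$ and $\tilde y=\mu(x_t-z_{t+1})$. Rounding to $\mathcal G$ moves a point by at most $\epsilon/(20\mu)$, so $\|\tilde y-\nabla f_\delta(x_t)\|\le\epsilon/10$. The optimality condition for the projection is

$$
\nu\triangleq\mu(z_{t+1}-x_{t+1})=-\tilde y-\mu d\in N_C(x_{t+1}).
$$

Since $x_t\in C$, this implies $\langle\tilde y,d\rangle\le-\mu\|d\|^2$. The gradient of $f_\delta$ is $\mu$-Lipschitz, and hence

$$
f_\delta(x_{t+1})\le f_\delta(x_t)-\frac\mu2\|d\|^2+\frac\epsilon{10}\|d\| .
$$

If $\mu\|d\|>2\epsilon/5$, the decrease exceeds $\epsilon\|d\|/10>\epsilon^2/(25\mu)$. Otherwise,

$$
\|\nabla f_\delta(x_{t+1})+\nu\|\le2\mu\|d\|+\frac\epsilon{10}\le\epsilon. \qquad\square
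$$

### B.2. Proof of Theorem 4.3

For the analysis, let the iteration continue for all $T$ rounds, so that Step 3 only selects the output. Put $z_1=x_1$. The point $z_t$ determines $x_t=\Pi_C(z_t)$ and the next query, so it can serve as the state.

Whatever the answers are, $\|y_t\|\le L$ gives
$$\|x_{t+1}-x_t\|\le\|z_{t+1}-x_t\|\le2L/\mu.$$
All states thus lie in $\mathcal G\cap\mathbb B(x_1,2LT/\mu)$. This set has at most $(40LT\sqrt p/\epsilon+1)^p=2^B$ points, so the iteration is a vector $(T,B)$-procedure. The augmented samples $(\xi,Z)$ satisfy Assumption 2.1.

We have
$$T=O\Big(\frac{pL^2}{\epsilon^2}\Big(1+\frac\Delta{L\delta}\Big)\Big),$$
so $\ln T=O(\Gamma)$ and $B=O(p\Gamma)$. Theorem 3.5 gives the sample size (6). With probability at least $1-\beta$, it also gives $\|y_t-\nabla f_\delta(x_t)\|\le\epsilon/20$ for all $t$. Projecting the answers onto $\mathbb B(0,L)$ does not increase their error.

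If the test failed in all $T$ rounds, Lemma 4.2 would give a total decrease greater than $\Delta+2L\delta$. This contradicts $f_\delta(x_1)-\inf_Cf_\delta\le\Delta+2L\delta$. The output therefore satisfies (5), and it is $(\delta,\epsilon)$-stationary by (2). $\square$

### B.3. Proof of Corollary 4.4

For a convex function $\phi$, call $y$ an *$\eta$-subgradient* at $x$ if $\phi(u)\ge\phi(x)+\langle y,u-x\rangle-\eta$ for all $u$. Such vectors form a convex set.

Let $x$ be the output. If $\|z-x\|\le\delta$, every $y\in\partial g(z)$ is a $2L_g\delta$-subgradient of $g$ at $x$, because
$$g(z)-g(x)+\langle y,x-z\rangle\ge-2L_g\delta.$$
The same holds for $h$ with $2L_h\delta$. We also have $\partial f(z)\subseteq\partial g(z)-\partial h(z)$.

Let $i_C$ be the indicator function of $C$. On the event of Theorem 4.3, there are consequently vectors $y_g$ and $y_h$ with $\|y_g-y_h\|\le\epsilon/2$, where $y_g$ is a $2L_g\delta$-subgradient of $g+i_C$ at $x$ and $y_h$ is a $2L_h\delta$-subgradient of $h$ at $x$.

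We use the theorem of Brøndsted and Rockafellar (1965). If $\phi$ is proper, closed and convex, and $y$ is an $\eta$-subgradient at $x$, then there are $x'\in\mathbb B(x,r)$ and $y'\in\partial\phi(x')$ with $\|y'-y\|\le\eta/r$. Apply this to $g+i_C$ and to $h$. The resulting subgradients differ by at most $\epsilon/2+2L\delta/r=\epsilon$. Since $\partial(g+i_C)=\partial g+N_C$, the point $x$ is $(r,\epsilon)$-nearly critical. $\square$

### B.4. Proof of Corollary 6.1

Let $f=\mathbb E_PF$, and let $\bar W$ be the average Wasserstein distance in the statement. Then
$$\sup_x|f(x)-f_*(x)|\le L_\xi\bar W\le\epsilon\delta/p.$$
The initial gap of $f$ is therefore at most $\Delta+2\epsilon\delta$, and Theorem 4.3 applies to $f$. The last formula in (2) gives $\|\nabla f_\delta-\nabla(f_*)_\delta\|\le\epsilon$ everywhere. Combining this with (5) and $\nabla(f_*)_\delta(x)\in\partial_\delta f_*(x)$ proves the claim. $\square$

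## C. Lower Bounds

### C.1. Proof of Proposition 5.1

Let $x^{(1)}$ denote the first coordinate. Take $C=\{x:|x^{(1)}|\le2r\}$, $x_1=0$, $G(x,\xi)=L\xi x^{(1)}$ and $H=0$. Here $\xi\in\{-1,1\}$ has mean $\alpha$ or $-\alpha$, with $\alpha=2\epsilon/L\le1/2$. The initial gap is $4r\epsilon$.

The gradient of $g$ has norm $2\epsilon$, so a nearly critical point must lie within distance $r$ of the face of $C$ on which $g$ is minimized. The sign of its first coordinate thus identifies the distribution. The two product laws must then be at total variation distance at least $1/2$.

The Kullback–Leibler divergence of one sample is $\alpha\ln\frac{1+\alpha}{1-\alpha}\le3\alpha^2$. Pinsker's inequality gives $3n\alpha^2\ge1/2$, which is the claim. $\square$

### C.2. Proof of Theorem 5.2

Suppose that a scheme succeeds with $n\le K/(10^4\epsilon)$. We draw a distribution and a procedure at random and derive a contradiction.

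**The distribution.** Let $\Omega=\{\perp\}\cup(\{1,\dots,K\}\times\{-1,1\}^T)$ and $\rho=100\epsilon$. Draw independent uniform keys $\kappa_1,\dots,\kappa_K\in\{-1,1\}^T$. The distribution $P$ gives mass $1-\rho$ to $\perp$ and mass $\rho/K$ to each $(i,\kappa_i)$. Let $I$ be the set of indices that occur in the sample. Then $\mathbb E|I|\le\rho n\le K/100$.

**The procedure.** Independently for each $t$, draw $\pi_t$ uniformly from $[-1,1]$. Given $\pi_t$, draw independent signs $y_{t,i}$ and $y'_{t,i}$ with mean $\pi_t$, for $i=1,\dots,K$. These variables and the keys are built into the procedure.

Its state is a vector of integer scores $S_i$, initially zero. The active set in round $t$ is $\mathcal A_t=\{i:S_i<8\sqrt T\}$, and the query is

$$
q_t(\perp)=0,\qquad q_t(i,\kappa)=\mathbf 1\{i\in\mathcal A_t\}\,y_{t,i}\,\kappa_i(t)\,\kappa(t).
$$

Thus $Pq_t=\frac\rho K\sum_{i\in\mathcal A_t}y_{t,i}$. Let $b_t=1$ if $a_t\ge0$ and $b_t=-1$ otherwise. The procedure adds $b_t(y_{t,i}-y'_{t,i})$ to each active score. It has at most $(4T+1)^K=2^B$ states, and every score stays below $8\sqrt T+2\le10\sqrt T$.

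Let $\mathcal F_t$ be generated by the sample, the random seed of the scheme, and all variables and key bits of the rounds before $t$. Given $\mathcal F_t$, the products $y_{t,i}\kappa_i(t)$ for $i\notin I$ are uniform signs, independent of $(\pi_t,y_t,y_t')$. Hence $b_t$ depends on $(\pi_t,y_t,y_t')$ only through $(y_{t,i})_{i\in I\cap\mathcal A_t}$.

**Few indices become inactive.** For $i\notin I$, the score $S_i$ is a martingale with increments bounded by $2$. By the maximal form of Azuma's inequality, it reaches $8\sqrt T$ with probability at most $\exp(-8)$. Therefore
$$\mathbb E(K-|\mathcal A_t|)/K\le0.01+\exp(-8)\le0.011.$$

We also have $\mathbb E|K^{-1}\sum_iy_{t,i}-\pi_t|\le K^{-1/2}\le0.1$. The scheme fails with probability at most $0.1$, and $\epsilon/\rho=0.01$. Adding these four errors gives

$$
\mathbb E\min\{1,|a_t/\rho-\pi_t|\}\le0.011+0.1+0.1+0.01=0.221 .
$$

Since $\pi_tb_t\ge|\pi_t|-2\min\{1,|a_t/\rho-\pi_t|\}$ and $\mathbb E|\pi_t|=1/2$, it follows that $\mathbb E[\pi_tb_t]\ge1/20$.

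**The sampled indices gain score.** We use the fingerprinting identity; see Bun et al. (2017). Let $\varphi(\pi)=\mathbb E[b_t\mid\mathcal F_t,\pi_t=\pi]$, which is a polynomial in $\pi$. Differentiating the product law of the signs gives

$$
(1-\pi^2)\varphi'(\pi)=\mathbb E\Big[b_t\sum_{i\in I\cap\mathcal A_t}(y_{t,i}-\pi)\ \Big|\ \mathcal F_t,\ \pi_t=\pi\Big].
$$

Given $\mathcal F_t$ and $\pi_t$, the signs $y'_{t,i}$ have mean $\pi_t$ and are independent of $b_t$. Integration by parts now shows that

$$
\mathbb E\Big[b_t\sum_{i\in I\cap\mathcal A_t}(y_{t,i}-y'_{t,i})\Big]=\mathbb E\Big[\frac12\int_{-1}^1(1-\pi^2)\varphi'(\pi)\,d\pi\Big]=2\,\mathbb E[\pi_tb_t]\ge\frac1{10}.
$$

Summing over the rounds, the final scores satisfy

$$
\frac T{10}\le\mathbb E\sum_{i\in I}S_i\le10\sqrt T\;\mathbb E|I|\le\frac{K\sqrt T}{10}.
$$

This gives $T\le K^2$, contradicting $T=2K^2$. $\square$
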